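# Curvature and Expected Neuron Requirements for Classification in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first layer of a threshold network must supply hyperplanes that cut every segment joining training patterns of different classes. We study the least number of such hyperplanes for $N$ random patterns in a cube of fixed dimension $d\ge2$. The classes are fixed, and each supplies a positive fraction of the patterns.

Suppose that the class regions are semialgebraic, cover the cube, and carry densities bounded above and below. We determine the requirement up to constant factors. For $d\ge3$ exactly five growth rates occur:

$$1,\qquad \Big(\frac{N^2}{\ln N}\Big)^{\frac1{d+4}},\qquad \Big(\frac{N^2}{\ln^3 N}\Big)^{\frac1{d+2}},\qquad \Big(\frac{N^2}{\ln N}\Big)^{\frac1{d+2}},\qquad \Big(\frac{N^2}{\ln N}\Big)^{\frac1{d+1}}.$$

The last belongs to overlapping classes. The signs of the principal curvatures of the class boundaries decide among the other four. In the plane there are three rates. For arbitrary bounded densities on the cube, the expected requirement is of smaller order than the last rate if and only if the Bayes error is zero.

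## 1. INTRODUCTION

A classifier built from layers of threshold neurons sees its input only through the first layer. Each neuron there reports the side of a hyperplane on which the pattern lies. A training set can therefore be classified correctly only if these hyperplanes cut every segment that joins patterns of different classes. This condition is also sufficient, because a second layer can recognize the occupied cells and a third can collect the cells of each class. We call the least number of such hyperplanes the *neuron requirement* of the training set.

Alltop (Reference 1) showed that the worst case requirement for $N$ points in general position in $R^d$ is about $N/d$; see also Reference 2. He considered this case unrealistic, and he closed with two suggestions. The first was to study the expected requirement when the classes are described by probability density functions (pdfs). The second was to use the requirement as a criterion for the solvability of a classification problem. We take up both in the following setting.

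**The statistical model.**

- $Q$ is the open unit cube in $R^d$, with $d\ge2$ fixed.
- $f_1,\dots,f_K$ are fixed bounded pdfs on $Q$, with $K\ge2$.
- The training set consists of $N$ independent points, of which $n_i$ are drawn from $f_i$. Every $n_i$ is at least $\alpha N$, for a fixed $\alpha>0$.
- $\lambda_N$ is the neuron requirement of the training set.

The closest earlier results concern the separation of *all* pairs among $N$ uniform points. Alon, Bollobás, Kim and Vu (Reference 3) proved that the number of lines required in the square has order $(N^2/\ln N)^{1/3}$. Har-Peled and Jones (Reference 4) obtained $N^{2/(d+1)}$ in the cube, up to logarithmic factors. Other work treats Gaussian class centers in high dimension (Reference 5), or data with a prescribed minimum distance between points or classes (References 6 and 7). These results do not determine the requirement when classes occupy adjoining regions, so that the difficulty lies in their common boundary.

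Our main result, Theorem 3, gives the order of $\lambda_N$ for every problem in which the class regions are semialgebraic and cover $Q$, and each pdf is bounded below on its region. Table 1 shows the answer. The *interface* is the set where the regions meet, and curvatures are taken at its smooth points. The first row that applies determines the type.

TABLE 1. Order of the Neuron Requirement.

| Type | Condition | $R(N)$ for $d\ge3$ | $R(N)$ for $d=2$ |
|---|---|---|---|
| Overlapping | Two regions share positive volume | $(N^2/\ln N)^{1/(d+1)}$ | $(N^2/\ln N)^{1/3}$ |
| Dome | Somewhere, two nonzero principal curvatures have the same sign | $(N^2/\ln N)^{1/(d+2)}$ | does not occur |
| Saddle | Somewhere, two principal curvatures have opposite signs | $(N^2/\ln^3 N)^{1/(d+2)}$ | does not occur |
| Developable | Somewhere, a principal curvature is nonzero | $(N^2/\ln N)^{1/(d+4)}$ | $N^{1/3}$ |
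| Flat | All principal curvatures vanish | $1$ | $1$ |

The three middle rows are the main contribution. For $d\ge3$ they come from a single balance. With about $m$ hyperplanes, the interface can be confined to about $m^{d-1}$ pieces of width $1/m$ and typical thickness $\theta$, where

$$\theta=\frac1m\ \text{(dome)},\qquad \theta=\frac1{m\ln m}\ \text{(saddle)},\qquad \theta=\frac1{m^2}\ \text{(developable)}.$$

About $N^2\theta^2m^{1-d}$ pairs of points then share a piece, and a well chosen additional hyperplane cuts about $\ln m$ of these pairs. The two costs agree when

$$N^2\theta^2\asymp m^d\ln m. \tag{1}$$

Theorem 1 establishes the solvability criterion for all bounded pdfs on $Q$. Theorem 2 extends the dome row to Lipschitz interfaces that contain a suitably curved $C^2$ patch.

The use of a grid followed by a separate treatment of the unseparated pairs, and the counting of doubly occupied cells for a lower bound, come from References 3 and 4. We add the analysis of curved interfaces, and a covering lemma that allows the unseparated pairs to be unevenly distributed.

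Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 shows how to cut short random segments, and Section 5 constructs hyperplanes along an interface. The covering lemma is proved in the Appendix.

## 2. NOTATION

The positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, may depend on the classification problem but not on $N$. "With high probability" means with probability tending to 1 as $N\to\infty$.

A hyperplane *cuts* a pair of points if they lie strictly on opposite sides of it. The *cells* of a finite family of hyperplanes are the components of the complement of its union. They are open and convex.

The letter $m$ denotes an integer that tends to infinity with $N$. A *grid cube*, in any dimension, is a closed cube of the standard lattice of mesh $1/m$. The *grid hyperplanes* are $x_i=j/m$, for $1\le i\le d$ and $0\le j\le m$. We write $x=(x',x_d)$ with $x'\in R^{d-1}$.

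DEFINITION 1. We say that $\lambda_N$ *has order* $R(N)$ if $\mathbb E\lambda_N\asymp R(N)$ and, with high probability, $cR(N)\le\lambda_N\le CR(N)$. For a random variable $Y$, we write $Y\preceq m$ if $Y\le Cm+Y'$ with $\mathbb E|Y'|=o(m)$. This gives an $O(m)$ bound both in expectation and with high probability.

In the lemmas and proofs, the samples are independent Poisson processes with intensities $Nf_i$. This loses nothing. The requirement is monotone in the training set and is at most its size. Except with exponentially small probability, the samples of fixed size can be coupled to lie between Poisson samples with parameters $\alpha N/2$ and $2N$. These changes of $N$ alter each rate by a constant factor.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is.

FACT 1 (Reference 8). A set defined by a first-order formula from semialgebraic sets is semialgebraic. For semialgebraic sets and maps, the following hold.

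(a) For nonempty $V$, the set $\overline V\setminus V$ and the set of discontinuities of a function on $V$ have dimension less than $\dim V$.

(b) A positive function of $\eta\in(0,\eta_0)$ is at least $\eta^A$ for some $A\ge1$ and all small $\eta$.

(c) For a map from a set of dimension $k$ to $R^k$, the sizes of almost all fibers are bounded by one constant.

(d) Apart from a subset of smaller dimension, a set of dimension $k$ is a finite disjoint union of relatively open pieces of the following form. Each is the graph of a smooth semialgebraic map over an open subset of a coordinate $k$-plane, with all first partial derivatives bounded by 1 in absolute value.

Part (d) follows from smooth cell decomposition, by choosing at each point the coordinate plane on which the tangent space has the largest projection.

FACT 2 (Reference 9, Chapter 5). Within any ball of radius $\eta$, a semialgebraic set of dimension at most $k$ meets at most $C(1+\eta m)^k$ grid cubes. Here $C$ depends only on the ambient dimension and on the number and degrees of the defining polynomials.

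DEFINITION 2. A problem is *semialgebraic* if there are semialgebraic sets $U_1,\dots,U_K$ with union $Q$ such that $f_i$ is bounded below by a positive constant on $U_i$ and vanishes elsewhere. The pdfs themselves need only be measurable and bounded.

Suppose that such a problem is not overlapping. Replace each $U_i$ by the interior of its closure. This changes it by a null set, and the regions become disjoint open sets with dense union. The *interface* is
$$\Sigma=Q\setminus(U_1\cup\dots\cup U_K).$$
A *smooth point* is a point near which $\Sigma$ is a smooth hypersurface. The *type* of the problem is read from Table 1.

Every ball about a point of $\Sigma$ meets at least two regions. Thus $\Sigma$ has dimension $d-1$ near each of its points, and removing a subset of smaller dimension leaves a dense subset. At a smooth point, the two sides belong to different classes.

## 3. LOWER BOUNDS

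A *box* is an open parallelepiped. It is *mixed* if it contains training points of two different classes. Since a box is convex, a separating family of hyperplanes must meet every mixed box.

LEMMA 1. Suppose that we have $M\le m^d$ disjoint nonrandom boxes, each of which is mixed with probability $\asymp(m\ln m)/M$. If every hyperplane meets $O(M/m)$ of them, then $\lambda_N\ge cm$ with high probability.

PROOF. The boxes are mixed independently, so with high probability at least $cm\ln m$ of them are mixed. The boxes met by a hyperplane are determined by the signs of an affine function at their vertices. Hence only $m^{O(1)}$ subfamilies occur. In each, the number of mixed boxes has mean at most $C\ln m$. By Chernoff's bound, it exceeds $A\ln m$ with probability at most $(eC/A)^{A\ln m}$. For a large constant $A$, a union bound shows that with high probability no hyperplane meets more than $A\ln m$ mixed boxes. ∎

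The next lemma collects three standard estimates. They measure how closely a hyperplane can follow a curved surface.

LEMMA 2. Let $g$ be a $C^2$ function on a closed coordinate square or interval of side at most 1. Suppose that its Hessian is everywhere within $1/10$, in operator norm, of a matrix $G_0$. For $0<\theta<1/2$, the measure of $\{|g|\le\theta\}$ is at most

(a) $C\theta$, if $G_0=\mathrm{diag}(1,1)$;

(b) $C\theta\ln(1/\theta)$, if $G_0=\mathrm{diag}(1,-1)$;

(c) $C\sqrt\theta$, if there is one variable and $G_0=1$.

The constant $C$ is absolute.

PROOF. (a) Use polar coordinates about the point of the square at which $g$ is least. Along each ray, $\partial g/\partial r\ge0.9r$. Hence the integral of $r\,dr$ over $\{|g|\le\theta\}$ is at most $2\theta/0.9$.

(b) We have $\|\nabla g(z)-\nabla g(w)\|\ge0.9\|z-w\|$, so $\{\|\nabla g\|\le2\rho\}$ has diameter at most $5\rho$. In particular, $\{\|\nabla g\|\le\sqrt\theta\}$ has area $O(\theta)$.

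Where $\rho<\|\nabla g\|\le2\rho$, some $|\partial_ig|$ is at least $\rho/2$. On a line parallel to the $i$th axis, $\partial_ig$ is monotone, so the set where $|\partial_ig|\ge\rho/2$ and $|g|\le\theta$ has length at most $8\theta/\rho$. This range of gradients therefore contributes area $O(\theta\min(1,1/\rho))$. Sum over $\rho=2^j\sqrt\theta$, $j\ge0$.

(c) The set $\{|g'|\le\sqrt\theta\}$ has length at most $3\sqrt\theta$. Its complement consists of at most two intervals, and each contributes at most $2\sqrt\theta$. ∎

LEMMA 3. Suppose that a $C^2$ hypersurface divides a neighborhood of one of its points in $Q$ into two parts, on which two different pdfs are respectively bounded below by a positive constant. Suppose that at this point

(a) two nonzero principal curvatures have the same sign, or

(b) two principal curvatures have opposite signs, or

(c) some principal curvature is nonzero.

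In cases (b) and (c), suppose also that the hypersurface is semialgebraic. Then $\lambda_N\ge cR(N)$ with high probability, where $R$ is the dome, saddle or developable rate, respectively.

PROOF. Let $m=\lceil R(N)\rceil$. In the three cases, let $\theta$ be $1/m$, $1/(m\ln m)$ or $C_0/m^2$, where $C_0$ is a large constant.

After permuting coordinates, write the hypersurface locally as $x_d=\psi(x')$. Choose affine coordinates on $R^{d-1}$ in which the Hessian of $\psi$ or $-\psi$ at the given point, restricted to the first two variables (the first variable in case (c)), is the matrix of Lemma 2. Let $\Omega$ be a small closed cube about the point in these coordinates. Subtracting an affine function does not change the Hessian. Lemma 2 and Fubini's theorem thus give, for each fixed $C$,

$$\mathrm{vol}\{y\in\Omega:|\psi(y)-\ell(y)|\le C\theta\}=O(1/m) \tag{2}$$

uniformly over affine functions $\ell$.

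Return to the original coordinates. For each grid cube $B\subset\Omega$, let $x_d=\ell_B(x')$ be the tangent hyperplane above its center, and take the box
$$\{x:\ x'\in\mathrm{int}\,B,\ |x_d-\ell_B(x')|<\theta\}.$$
There are $M\asymp m^{d-1}$ boxes. Since $|\psi-\ell_B|\le\theta/2$ on $B$, at least a quarter of each box lies on each side of the hypersurface.

We claim that every hyperplane meets $O(m^{d-2})$ boxes. This is clear for a hyperplane parallel to the $x_d$-axis. For a hyperplane $x_d=\ell(x')$, put $g=\psi-\ell$. The box over $B$ can be met only if $B$ meets $\{|g|\le2\theta\}$.

In cases (b) and (c), such a cube either lies in this set or meets $\{|g|=2\theta\}$. Equation 2 bounds the number of cubes of the first kind. The set $\{|g|=2\theta\}$ has dimension at most $d-2$, since $g$ is strictly convex or concave in one direction. The number and degrees of its defining polynomials do not depend on $\ell$ or $\theta$. Fact 2 therefore bounds the number of cubes of the second kind.

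In case (a), suppose first that $\|\nabla\ell\|\le1+2\max\|\nabla\psi\|$. Then $B\subset\{|g|\le C/m\}$, and Equation 2 applies. Otherwise $B\subset\{|g|\le C\|\nabla\ell\|/m\}$. This set has volume $O(1/m)$, because $g$ decreases at rate at least $\|\nabla\ell\|/2$ in the direction of $\nabla\ell$. The claim follows.

For $d\ge3$, Equation 1 holds, and each box is mixed with probability
$$\asymp(N\theta m^{1-d})^2\asymp m^{2-d}\ln m.$$
Lemma 1 applies. For $d=2$, each box has area $\asymp1/N$ and is mixed with probability at least $c$. With high probability $cm$ boxes are mixed, while a line meets only $O(1)$ boxes. ∎

## 4. CUTTING SHORT SEGMENTS

We first state the covering problem without its geometry. Write $[n]=\{1,\dots,n\}$. A *test* is a pair $(j,b)\in[J]\times[n]$. It *covers* a vector $\xi\in[n]^J$ if $\xi_j=b$. For a finite collection $\Xi$ of vectors, $\mathrm{cov}(\Xi)$ is the least number of tests that cover all of them.

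LEMMA 4. Covering Lemma. Let $n$ be sufficiently large and $J=\lceil n^{1/8}\rceil$. Let $\Xi$ be a Poisson process on $[n]^J$ of total intensity $W$. Suppose that every set $\{\xi:\xi_j=b,\ \xi_{j'}=b'\}$ with $j\ne j'$ has intensity at most $n^{-1/5}$. Then
$$\mathbb E\,\mathrm{cov}(\Xi)\le100\sqrt{Wn/\ln n}+n^{19/20},\qquad \mathrm{Var}\,\mathrm{cov}(\Xi)\le W.$$

The proof is in the Appendix.

Now let $\mathcal C$ be a finite nonrandom family of disjoint measurable sets, each inside one grid cube. Declare some pairs of training points in a common member of $\mathcal C$ to be *conflicts*, by a measurable rule that depends only on the positions and labels of the two points. Project onto the $(x_1,x_2)$-plane. A conflict has *level* $k\ge0$ if the distance between its projected points, in the maximum norm, lies in $(2^{-k-1}/m,\,2^{-k}/m]$. Almost surely every conflict has a level. Let $W_k$ be the expected number of conflicts of level $k$.

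LEMMA 5. Suppose that

(a) each member of $\mathcal C$ contains $O(m^{-1/4})$ training points on average;

(b) each planar grid square receives $O(m^{-1/2})$ projected conflicts on average;

(c) $W_k=O(4^{-k}m\ln m)$, uniformly in $k$.

Then all conflicts can be cut by at most

$$800\sum_{k\ge0}\sqrt{2^kmW_k/\ln m}\ +\ Y \tag{3}$$

hyperplanes, where $\mathbb E|Y|=o(m)$. By (c), the sum is $O(m)$.

PROOF. Given two points of a Poisson process, the remaining points again form that process (the Mecke formula, Reference 10). By (a) and (c), the expected number of conflicts that share their member of $\mathcal C$ with a third point is $O(m^{3/4}\ln m)$. The expected number with $2^k>\ln m$ is $O(m/\ln m)$. We give each of these conflicts its own hyperplane.

Fix $k$ with $2^k\le\ln m$. Consider the remaining conflicts of level $k$ whose points differ at least as much in $x_2$ as in $x_1$. The others are treated by exchanging the two coordinates. Put $n=2^{k+3}m$ and $J=\lceil n^{1/8}\rceil$. To the test $(j,b)$ associate the hyperplane

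$$x_2-\frac{j}{2J}\,x_1=-1+\frac{2b}{n}.$$

At the two points of a conflict, the left side takes values in $[-1/2,1]$ that differ by more than $2/n$. For every $j$, therefore, some $b$ gives a cutting hyperplane. Let $\xi_j$ be the least such $b$. A test that covers $\xi$ cuts the conflict.

The members of $\mathcal C$ produce these conflicts independently. Each produces at most one, with some probability $p\le1/2$. Since $1-e^{-2p}\ge p$, this conflict can be coupled to be one of a Poisson number, of mean $2p$, of independent conflicts with the same conditional law. The vectors $\xi$ are thus contained in a Poisson process of total intensity at most $2W_k$.

Two of our lines with different slopes can meet a common grid square only within distance $O(J/m)$ of their intersection. There are $O(J^2)$ such squares. By (b), the intensity of $\{\xi_j=b,\ \xi_{j'}=b'\}$ is $O(J^2m^{-1/2})$, which is at most $n^{-1/5}$ for large $m$.

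Lemma 4 now gives a cover of size at most $400\sqrt{2^kmW_k/\ln m}$, plus an error of mean absolute value at most $n^{19/20}+\sqrt{2W_k}$. There are $O(\ln\ln m)$ levels and two orientations, so the errors contribute $o(m)$. ∎

We call a problem *solvable* if $f_if_j=0$ almost everywhere for all $i\ne j$. Equivalently, its Bayes error is zero.

THEOREM 1. Let $f_1,\dots,f_K$ be any bounded pdfs on $Q$, with $d\ge2$, and let $R=(N^2/\ln N)^{1/(d+1)}$. If the problem is solvable, then $\mathbb E\lambda_N=o(R)$. Otherwise $\lambda_N$ has order $R$.

PROOF. Fix $\eta>0$ and let $m=\lceil\eta R\rceil$. Then $N^2\asymp m^{d+1}\ln m$, with constants depending on $\eta$. Use the grid hyperplanes, and let the conflicts be the differently labeled pairs in a common cell.

A cell contains $O(Nm^{-d})=O(m^{-1/4})$ points on average. A planar square receives $O(N^2m^{-d-2})=O((\ln m)/m)$ conflicts on average. Also $W_k=O(4^{-k}N^2m^{-d})$. Lemma 5 gives $\lambda_N\preceq m$.

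Suppose that the problem is solvable. Let $f_i^{(m)}$ be the average of $f_i$ on each grid cube. These functions converge to $f_i$ in $L^2$, so
$$\sum_kW_k=N^2m^{-d}\sum_{i<j}\int f_i^{(m)}f_j^{(m)}=o(m\ln m).$$
By hypothesis (c) of Lemma 5 and dominated convergence, the sum in Equation 3 is $o(m)$. Thus $\limsup\mathbb E\lambda_N/R\le d\eta$, and $\eta$ is arbitrary.

If the problem is not solvable, two pdfs are at least $c$ on a common set of positive volume. This set occupies a fixed positive fraction of each of $M\asymp m^d$ grid cubes. The interior of each is mixed with probability $\asymp N^2m^{-2d}\asymp(m\ln m)/M$. A hyperplane meets $O(m^{d-1})$ grid cubes, so Lemma 1 applies. ∎

## 5. SEPARATION ALONG AN INTERFACE

DEFINITION 3. For $F\subset Q$, let $\lambda(F)$ be the least number of hyperplanes that cut every pair of training points whose segment meets $\overline F$.

If $F_1\cup\dots\cup F_p$ is dense in $F$, then $\lambda(F)\le\sum\lambda(F_i)$. We may therefore treat an interface one piece at a time, permuting the coordinates for each piece.

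DEFINITION 4. A *plate* of *height* $\theta$ is a set
$$\{x:\ x'\in B,\ |x_d-\ell(x')|\le\theta\},$$
where $B$ is a grid cube in $R^{d-1}$ and $\ell$ is affine. Its *weight* is $(N\theta m^{1-d})^2$.

LEMMA 6. Let $d\ge3$. Let $\mathcal H$ be a nonrandom family of $O(m)$ hyperplanes that includes the grid hyperplanes. Suppose that every cell of $\mathcal H$ that meets $F$ lies in one of a finite family of plates, and that

(a) the total weight of the plates is $O(m\ln m)$;

(b) apart from exceptional plates of total weight $o(m)$, the plates over each grid square of the $(x_1,x_2)$-plane have total weight $O(m^{-1/2})$.

Then $\lambda(F)\preceq m$.

PROOF. Almost surely no training point lies on $\mathcal H$. An uncut segment then lies in one cell. If it meets $\overline F$, this open cell meets $F$. It is therefore enough to cut all pairs within the cells that meet $F$.

Assign each such cell to one plate containing it. A plate of weight $w$ contains on average $O(\sqrt w)$ points and $O(w)$ pairs. Since $d\ge3$, volume on the plate projects to the uniform measure on a planar square. Hence the plate contains on average $O(4^{-k}w)$ pairs of level $k$. Cut the pairs in exceptional plates one at a time, and apply Lemma 5 to the other cells. ∎

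THEOREM 2. Let $d\ge3$ and $R=(N^2/\ln N)^{1/(d+2)}$. Let $\Sigma$ be closed in $Q$ and be a finite union of graphs of Lipschitz functions, each over a subset of a coordinate hyperplane. Suppose that each component of $Q\setminus\Sigma$ carries mass of at most one class. Then $\lambda_N\preceq R$. If, in addition, $\Sigma$ contains a $C^2$ patch satisfying case (a) of Lemma 3, then $\lambda_N$ has order $R$.

PROOF. Almost surely $\lambda_N\le\lambda(\Sigma)$. Take one of the graphs, let $m=\lceil R\rceil$, and use the grid hyperplanes. Over each $B$, one plate of height $O(1/m)$ contains all cells that meet the graph. Its weight is $O(m^{2-d}\ln m)$. There are $O(m^{d-1})$ plates, of which $O(m^{d-3})$ lie over any planar square. Lemma 6 gives the upper bound, and Lemma 3 gives the lower bound. ∎

Saddles and developable surfaces require thinner plates. Their curvatures may tend to zero or to infinity near a singular set, and the next lemma lets us set those places aside.

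LEMMA 7. Let $V$ be a bounded semialgebraic set of dimension $k\ge1$, and let $\varphi$ be a positive semialgebraic function on $V$. Then $\{\varphi\le m^{-1/10}\}$ meets $O(m^{k-c})$ grid cubes, for some $c>0$.

PROOF. Choose a nonempty compact semialgebraic set $Z$, of dimension less than $k$, that contains $\overline V\setminus V$ and the discontinuities of $\varphi$. The points of $V$ at distance at least $\eta$ from $Z$ form a compact set on which $\varphi$ is continuous. By Fact 1(b), the minimum of $\varphi$ there is at least $\eta^A$ for small $\eta$. The set in question therefore lies within distance $\eta=2m^{-1/(10A)}$ of $Z$.

By Fact 2, this neighborhood is covered by $O(\eta^{1-k})$ balls of radius $O(\eta)$. In each, $V$ meets $O((\eta m)^k)$ grid cubes. The total is $O(\eta m^k)$. ∎

DEFINITION 5. A *sheet* is, after a permutation of coordinates, a set
$$F=\{(y,\psi(y)):y\in\Omega\}\subset Q,$$
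where $\Omega\subset R^{d-1}$ is open and $\psi$ is smooth and semialgebraic, with all $|\partial_i\psi|\le1$. We require the numbers of positive and of negative eigenvalues of $\nabla^2\psi$ to be constant. Their sum is the *rank* of the sheet.

LEMMA 8. If $d\ge3$, every sheet $F$ satisfies $\lambda(F)\preceq(N^2/\ln N)^{1/(d+2)}$.

PROOF. Over each grid cube $B\subset\Omega$, use one plate as in Theorem 2. Apply Lemma 7 to $F$ with $\varphi=\mathrm{dist}(y,\partial\Omega)$. It shows that only $O(m^{d-1-c})$ further grid cubes meet $F$. Enclose each in an exceptional plate of height $1/m$. These plates have total weight $o(m)$, so Lemma 6 applies. ∎

We next parametrize the tangent hyperplanes of a sheet of rank $r\ge1$. The map
$$y\mapsto\big(\nabla\psi(y),\ \psi(y)-y\cdot\nabla\psi(y)\big)$$
is bounded and has constant rank $r$. Apply Fact 1(d) to its image. The inverse image of a set of dimension less than $r$ has empty interior. After discarding a nowhere dense set and dividing the sheet into finitely many sheets, we may thus assume the following.

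There is a bounded open semialgebraic set $S\subset R^r$ and a smooth semialgebraic map $a:S\to R^d$. The map $a$ and its first derivatives are bounded, and $r$ of its coordinates are $s_1,\dots,s_r$. Put
$$\ell_s(y)=a(s)\cdot(y,1).$$
The tangent hyperplane above $y$ is $x_d=\ell_{s(y)}(x')$, where $s:\Omega\to S$ is smooth and semialgebraic, with Jacobian matrix $s'(y)$ of rank $r$.

Let $G(y)$ be the Hessian of $s\mapsto\ell_s(y)$ at $s=s(y)$. Then

$$\nabla_s\ell_s(y)\big|_{s=s(y)}=0,\qquad \nabla^2\psi(y)=-s'(y)^TG(y)\,s'(y). \tag{4}$$

To see this, let $b(s)$ consist of the first $d-1$ coordinates of $a(s)$, so that $\nabla\psi=b(s(y))$. Differentiating $\psi(y)=\ell_{s(y)}(y)$ gives the first identity, since $s'$ has rank $r$. Differentiating that identity gives $(b')^T+Gs'=0$. The second identity now follows from $\nabla^2\psi=b's'$.

LEMMA 9. A sheet $F$ of rank 1 satisfies $\lambda(F)\preceq R(N)$, where $R$ is the developable rate.

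PROOF. Let $m=\lceil R(N)\rceil$. By a further finite division, assume that $S$ is an interval on which one coordinate $t$ of the bounded curve $s\mapsto(s,a'(s))$ always has the largest derivative in absolute value. Then $t$ is strictly monotone, and every coordinate of the curve is a 1-Lipschitz function of $t$. Write $t(y)$ for its value at $s(y)$.

For each of the $O(m)$ intervals $I_j=[j/m,(j+1)/m]$ that meet the range of $t$, choose $s_j\in S$ whose $t$-value lies in $I_j$. If $t(y)\in I_j$, Equation 4 gives

$$|\ell_{s_j}(y)-\psi(y)|=\Big|\int_{s(y)}^{s_j}\big(a'(\sigma)-a'(s(y))\big)\cdot(y,1)\,d\sigma\Big|\le\frac d{m^2}.$$

Let $\mathcal H$ consist of the grid hyperplanes and the hyperplanes $x_d=\ell_{s_j}(x')\pm2d/m^2$. Let $V=\{(y,t(y)):y\in\Omega\}$. For each grid cube $B\times I_j$ that meets $V$, take the plate over $B$ of height $2d/m^2$ about $\ell_{s_j}$. Every cell that meets $F$ lies in one of these plates. By Fact 2 there are $O(m^{d-1})$ plates.

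If $d=2$, each plate has weight $O(1)$. The numbers of pairs in the cells that meet $F$ are independent, and their sum has mean and variance $O(m)$. We cut these pairs one at a time.

If $d\ge3$, each plate has weight $O(m^{2-d}\ln m)$. Let $\varphi(y)$ be the supremum of those $\varepsilon\le1$ for which the ball of radius $\varepsilon$ about $y$ lies in $\Omega$ and $\|\nabla t\|\le1/\varepsilon$ on that ball. Call a plate exceptional if $\varphi\le m^{-1/10}$ throughout $V\cap(B\times I_j)$. By Lemma 7, the exceptional plates have total weight $o(m)$.

If $B$ carries a nonexceptional plate, then $t$ varies by $O(m^{-9/10})$ on $B$, so $B$ carries $O(m^{1/10})$ plates. The nonexceptional weight over a planar square is therefore $O(m^{-9/10}\ln m)$. Lemma 6 applies. ∎

LEMMA 10. Let $F$ be a sheet of rank 2 whose Hessian has one positive and one negative eigenvalue. Then $\lambda(F)\preceq R(N)$, where $R$ is the saddle rate.

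PROOF. Let $m=\lceil R(N)\rceil$ and $\delta=1/(m\ln m)$, so that $N^2\delta^2\asymp m^d\ln m$. By Equation 4, $\det G(y)<0$. We add $m$ random tangent hyperplanes to the grid and show that they produce plates of mean square height $O(\delta^2)$.

*Step A. The distribution of the tangent hyperplanes.* For $s\in S$, let $D_s$ be the ball of radius $\sqrt d$ in the subspace orthogonal to $\partial_1a(s)$ and $\partial_2a(s)$. Put
$$\Gamma(s)=\max_{v\in D_s}\big|\det\big(v\cdot\partial_i\partial_ja(s)\big)_{i,j=1,2}\big|.$$
This function is continuous and semialgebraic. We show that it is integrable, by the total curvature computation of Chern and Lashof (Reference 11).

Consider the map $(s,v)\mapsto v$ on the $d$-dimensional set $\{(s,v):v\in D_s\}$. Differentiating $v\cdot\partial_ja=0$ shows that its Jacobian, with respect to $ds\,dv$, is $|\det(v\cdot\partial_i\partial_ja)|$ divided by the area element of the surface $a$. That area element lies between two positive constants. The image of the map is bounded, and almost all fibers have bounded size by Fact 1(c). The area formula gives
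$$\int_S\int_{D_s}|\det(v\cdot\partial_i\partial_ja)|\,dv\,ds<\infty.$$
The determinant is a quadratic form in $v$, so its maximum absolute value on $D_s$ is at most a constant times the inner integral. Hence $\int_S\Gamma<\infty$.

Let $\rho$ be the pdf on $S$ proportional to $1+\Gamma$. By Equation 4, $(y,1)\in D_{s(y)}$. Therefore

$$\rho(s(y))\ge c\,|\det G(y)|^{1/2}. \tag{5}$$

Draw $m$ independent parameters from $\rho$. Let $\mathcal H$ consist of the corresponding hyperplanes $x_d=\ell_s(x')$ and the grid hyperplanes.

*Step B. Regular cubes.* Let $\sigma(y)$ be the smaller singular value of $G(y)$. Let $\varphi(y)$ be the supremum of those $\varepsilon\le1$ that have the following properties.

- The ball of radius $\varepsilon$ about $y$ lies in $\Omega$, and $\|\nabla^2\psi\|\le1/\varepsilon$ on it.
- $\sigma(y)\ge\varepsilon$.
- The disk of radius $\varepsilon$ about $s(y)$ lies in $S$. On this disk, $\rho\ge\rho(s(y))/2$ and $\|\nabla_s^2\ell_s(y)-G(y)\|\le\sigma(y)/10$.

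These properties persist when $\varepsilon$ decreases, and $\varphi$ is positive and semialgebraic.

Now set $\varepsilon=m^{-1/10}$. A grid cube $q$ that meets $F$ is *regular* if it contains a point $(y,\psi(y))$ with $\varphi(y)>\varepsilon$. By Lemma 7, all but $O(m^{d-1-c})$ of the cubes that meet $F$ are regular.

Fix a regular cube $q$, such a point $y$, and $s_0=s(y)$. Define
$$u(x)=x_d-\ell_{s_0}(x'),\qquad g(s)=\ell_s(y)-\ell_{s_0}(y).$$
Then $|u|\le d/m$ on $q$. For $\|s-s_0\|\le\varepsilon$ we have

$$|u|\le\frac C{\varepsilon m^2}\ \text{ on }F\cap q,\qquad |\ell_s(x')-\ell_{s_0}(x')-g(s)|\le\frac{C\varepsilon}m\ \text{ for }x\in q. \tag{6}$$

Both bounds are less than $\delta/10$ for large $m$.

*Step C. The logarithmic gain.* We claim that, for $0<t\le d/m$ and either choice of sign,

$$\rho\{s:\ \|s-s_0\|\le\varepsilon,\ \ t/3\le\pm g(s)\le2t/3\}\ \ge\ ct\ln m. \tag{7}$$

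Make a linear substitution $s=s_0+Tz$ that turns the quadratic part of $g$ into $z_1z_2$. We can choose $T$ with $\|T\|=\sigma(y)^{-1/2}$ and $|\det T|=|\det G(y)|^{-1/2}$. On the disk $\|z\|\le\varepsilon^{3/2}$ we have $\|s-s_0\|\le\varepsilon$. There the Hessian of $g$ with respect to $z$ is within $1/10$ of that of $z_1z_2$. Thus
$$|g-z_1z_2|\le\|z\|^2/20,\qquad\|\nabla_zg\|\le1.1\|z\|.$$

Fix $z_1=\zeta$ between $2\sqrt{d/m}$ and $\varepsilon^{3/2}/2$. As $z_2$ runs from $-\zeta$ to $\zeta$, the function $g$ passes from below $-t$ to above $t$, at speed at most $2\zeta$. It therefore lies in the required interval for a set of $z_2$ of length at least $t/(6\zeta)$. Integration over $\zeta$ gives area at least $ct\ln m$. By Equation 5, $\rho\,|\det T|\ge c$ on the disk. This proves Equation 7.

*Step D. The plates.* Let $\theta_q$ be the least $t\ge\delta$ such that every cell of $\mathcal H$ inside $q$ that meets $F$ lies in $\{|u|\le t\}$. Always $\theta_q\le d/m$.

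Let $\delta\le t\le d/m$. By Equation 6, a parameter in the set of Equation 7 with the plus sign gives a hyperplane that lies above $F\cap q$ and, over the base of $q$, below the level $u=t$. The minus sign gives the corresponding hyperplane below $F\cap q$. If both kinds are drawn, then $\theta_q\le t$. Consequently
$$\mathbb P(\theta_q>t)\le2e^{-ct/\delta},\qquad \mathbb E\,\theta_q^2\le C\delta^2.$$

At most $O(1)$ regular cubes lie over each grid cube of $R^{d-1}$. We can therefore fix an outcome $\mathcal H$ with $\sum_q\theta_q^2=O(\delta^2m^{d-1})$. Over the base of each regular cube $q$, take the plate $\{|u|\le\theta_q\}$. These plates have total weight
$$O(N^2\delta^2m^{1-d})=O(m\ln m).$$

Enclose each remaining cube that meets $F$ in an exceptional plate of height $1/m$. Every plate has weight $O(m^{2-d}\ln^3m)$. Hence the exceptional weight is $o(m)$, and the nonexceptional weight over a planar square is $O(m^{-1}\ln^3m)$. Lemma 6 completes the proof. ∎

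THEOREM 3. For every semialgebraic problem (Definition 2) in fixed dimension $d\ge2$, the neuron requirement $\lambda_N$ has the order $R(N)$ assigned to its type in Table 1.

PROOF. The overlapping case follows from Theorem 1. In the other cases, almost surely every segment between training points of different classes meets $\Sigma$, so $\lambda_N\le\lambda(\Sigma)$.

Apply Fact 1(d) to $\Sigma$, and divide the pieces according to the signs of the eigenvalues of the Hessian. After discarding sets of smaller dimension, we obtain finitely many sheets. They consist of smooth points, and their union is dense in $\Sigma$. It is enough to add the upper bounds for these sheets.

A sheet of rank 0 lies in finitely many hyperplanes, so it contributes $O(1)$ almost surely. This settles the flat type, since $\lambda_N\ge1$. For the developable type, every other sheet has rank 1, and Lemma 9 applies. For the saddle type, every other sheet is covered by Lemma 9 or Lemma 10, and the latter rate is the larger. For the dome type we use Lemma 8.

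The matching lower bounds follow from Lemma 3, applied at a smooth point that has the curvatures named in Table 1. ∎

EXAMPLE 1. Let two classes be uniformly distributed on the two sides of a surface in the three-dimensional cube. Table 2 shows the requirement for several surfaces.

TABLE 2. Two Classes in Three Dimensions.

| Surface | Order of $\lambda_N$ |
|---|---|
| Boundary of a polytope | $1$ |
| Circular cylinder or cone | $N^{2/7}/(\ln N)^{1/7}$ |
| Hyperbolic paraboloid | $N^{2/5}/(\ln N)^{3/5}$ |
| Sphere | $N^{2/5}/(\ln N)^{1/5}$ |

If each pdf is contaminated by any fixed positive proportion of the other, all four entries become $N^{1/2}/(\ln N)^{1/4}$, by Theorem 1.

EXAMPLE 2. Let $d\ge3$. Let one class be uniform on a domain with $C^2$ boundary whose closure lies in $Q$, and let the other be uniform on the rest of $Q$. At a boundary point farthest from the origin, all principal curvatures are nonzero and have the same sign. By Theorem 2, the requirement has order $(N^2/\ln N)^{1/(d+2)}$, whatever the shape of the domain.

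## 6. SUMMARY

In fixed dimension, the neuron requirement of a random training set with bounded pdfs on a cube is far below the worst case value $N/d$. It has order $(N^2/\ln N)^{1/(d+1)}$ exactly when the classes overlap, and it has smaller order when they do not. In this sense the requirement is a criterion for solvability, as Reference 1 proposed.

When the regions are semialgebraic, fill the cube, and carry densities bounded above and below, the growth rate carries more information. For $d\ge3$ it takes one of five forms. In a solvable problem it tells whether the interface contains a dome, a saddle, or only developable or flat pieces. A saddle costs less than a dome by a power of $\ln N$, because its tangent hyperplanes stay close to it along two crossing directions.

We have not determined the leading constants or their dependence on $d$. Theorem 3 does not cover gaps between the regions, or densities that tend to zero at the interface. Only first-layer neurons are counted, and the Covering Lemma gives no efficient method for finding the hyperplanes.

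## Appendix

### PROOF OF THE COVERING LEMMA

A weighted second moment shows that a small cover exists with a probability that is not too small. Concentration then bounds the expected size of a cover. This way of combining the two methods goes back to Frieze (Reference 12).

Adding one vector changes $\mathrm{cov}$ by at most 1. The Poincaré inequality for Poisson processes (Reference 10) bounds the variance of such a function by the total intensity. This proves the second assertion of Lemma 4.

The first assertion is trivial if $W\le n^{19/20}$, so assume the contrary. Add an independent uniform Poisson process of total intensity $W$. The enlarged process consists of a Poisson number $L$, of mean $2W$, of independent vectors with a common law $\nu$. For a test $h=(j,b)$, let $A_h=\{\xi:\xi_j=b\}$ and $p_h=\nu(A_h)$. Then

$$p_h\ge\frac1{2n},\qquad \nu(A_h\cap A_{h'})\le\tfrac12\big(n^{-23/20}+n^{-2}\big)\le n^{-9/8}\quad\text{if }j\ne j'.$$

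Condition on $L\ge1$, and put $r=\lceil32\sqrt{Ln/\ln n}\,\rceil$. We show that the expected size of a least cover is at most $2r$. Since $2r\le66\sqrt{Ln/\ln n}$, the lemma then follows from Jensen's inequality. The $n$ tests with $j=1$ cover every vector, so we may assume that $r\le n$.

**Random tests.** Choose a test $h$ with probability $p_h/J$, and define
$$\kappa(h,h')=\frac{\nu(A_h\cap A_{h'})}{p_hp_{h'}}.$$
This kernel is symmetric. For every $h'$,

$$0\le\kappa\le2n,\qquad\mathbb E_h\,\kappa(h,h')=1,\qquad\mathbb E_h\,\kappa(h,h')^2\le6n^{7/8}. \tag{8}$$

For the last inequality, the tests with $j\ne j'$ have $\kappa\le4n^{7/8}$, and so contribute at most $4n^{7/8}$. Among the tests with $j=j'$, only $h'$ contributes, and it gives $1/(Jp_{h'})\le2n^{7/8}$.

Let $H$ be a list of $r$ independent random tests, and put
$$S_H(h')=\frac1r\sum_{h\in H}\big(\kappa(h,h')-1\big).$$
Note that $\mathbb E_{h'}S_H(h')=0$. Call $H$ *good* if
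$$\max_{h'}S_H(h')\le\frac{64n}r\qquad\text{and}\qquad\mathbb E_{h'}S_H(h')^2\le\frac{24n^{7/8}}r.$$

We will twice use the following consequence of Taylor's formula:

$$\mathbb E\,e^{Y}\le1+n^{1/16}\,\mathbb E\,Y^2\qquad\text{if }\mathbb E\,Y=0\text{ and }Y\le\tfrac1{16}\ln n. \tag{9}$$

Let $\tau=(\ln n)/(32n)$. By Equations 8 and 9, for each $h'$,
$$\mathbb E_H\,e^{\tau rS_H(h')}\le\big(1+6\tau^2n^{15/16}\big)^r\le2.$$
Hence $S_H(h')>64n/r$ with probability at most $2n^{-2}$. There are only $nJ$ tests $h'$. By Markov's inequality, the second condition for goodness fails with probability at most $1/4$. Thus $H$ is good with probability at least $1/2$.

**The second moment.** Let $\xi^1,\dots,\xi^L$ be the vectors to be covered. Define
$$\Phi_H=\frac1r\sum_{h\in H}\frac{\mathbf 1_{A_h}}{p_h},\qquad Z=\mathbb E_H\Big[\mathbf 1_{\{H\text{ good}\}}\prod_{i=1}^L\Phi_H(\xi^i)\Big].$$
If $Z>0$, then some $r$ tests cover all the vectors. Since $\int\Phi_H\,d\nu=1$, we have $\mathbb E Z\ge1/2$.

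For an independent list $H'$,
$$\int\Phi_H\Phi_{H'}\,d\nu=1+\frac1r\sum_{h'\in H'}S_H(h').$$
Put $t=L/r$. Dropping the condition that $H'$ is good, and using $1+x\le e^x$, we obtain
$$\mathbb E Z^2\le\mathbb E_H\Big[\mathbf 1_{\{H\text{ good}\}}\big(\mathbb E_{h'}e^{tS_H(h')}\big)^r\Big].$$

The choice of $r$ gives $t\le r\ln n/(1024n)$. For good $H$, therefore, $tS_H\le\frac1{16}\ln n$. Equation 9 yields
$$\mathbb E Z^2\le\exp\big(24t^2n^{15/16}\big)\le\exp\big(n^{15/16}\ln^2n\big).$$
By the Cauchy–Schwarz inequality,

$$\mathbb P(Z>0)\ge\tfrac14\exp\big(-n^{15/16}\ln^2n\big). \tag{10}$$

**Concentration.** Let $U$ be the least number of vectors left uncovered by $r$ tests. Changing one vector changes $U$ by at most 1. The bounded differences inequality (Reference 13) gives
$$\mathbb P(U=0)\le\exp\big(-2(\mathbb E U)^2/L\big).$$
Comparing this with Equation 10, we find
$$(\mathbb E U)^2\le L\,n^{15/16}\ln^2n\le r^2n^{-1/16}\ln^3n\le r^2$$
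for large $n$. One further test for each uncovered vector completes a cover of expected size at most $2r$. ∎
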